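# Asymptotic Slowdown of the EM Algorithm for Mixture of Experts as the Gate Hardens

Claude

*Autonomous unpublished manuscript*

**In the expectation-maximization (EM) algorithm for a mixture of experts (ME), the gate can be refitted by Newton's method or by the cheaper iteratively reweighted least squares (IRLS) scheme, which treats each expert separately. Overlap theory says that a small overlap $e$ between the experts makes EM fast, but it assumes that the gate probabilities are bounded below. We ask what happens to IRLS when the overlap vanishes because the gate hardens. We prove that its rate is then $1-(c+o(1))e^2$, with an explicit $c>0$, whenever two experts other than the reference expert share a boundary. Less overlap thus makes IRLS arbitrarily slow, while the Newton rate stays bounded away from one. The slow modes are counted exactly by the continuous piecewise affine functions on the partition drawn by the gate, and no expert-by-expert preconditioner removes the slowdown. A generic partition of $\mathbb R^n$, $n\ge2$, among three or more experts has just one slow mode, the temperature. In that case one extra scalar Newton step reduces the number of iterations needed to halve a small temperature error from order at least $e^{-2}$ to a constant.**

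## 1 Introduction

A mixture of experts (ME) shares a regression problem among several simple models, with a softmax gate deciding which of them answers each input (Jacobs, Jordan, Nowlan, & Hinton, 1991). Jordan and Jacobs (1994) fitted it by the EM algorithm. The M-step for the gate has no closed form and needs an inner loop. The IRLS loop, as written out by Jordan and Xu (1995), keeps only the diagonal blocks of the gate's Hessian, one for each expert. Chen, Xu, and Chi (1999) traced instabilities to the discarded blocks and recommended the full Newton step. Ng and McLachlan (2004) proposed an expectation-conditional maximization (ECM) loop, which maximizes over one block at a time.

For gaussian mixtures, the convergence rate of EM tends to zero with the overlap $e$ of the components (Ma, Xu, & Jordan, 2000). Yang and Ma (2011) carried this theory over to the ME. They bounded the rate by $o(e^{0.5-\varepsilon})$ for the Newton loop and by
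$$\|I-\gamma R^{-1}G\|+o(e^{0.5-\varepsilon})$$
for the IRLS loop. Here $G$ is the information matrix of the gate, $R$ is its block diagonal, and $\gamma$ is the learning rate. The first term was left unevaluated. Their theorems keep all gate probabilities above a positive constant, so the overlap can vanish only through separation of the outputs. Their experiments instead separate the experts in the input space, and there IRLS falls behind Newton. This raises our question: what is the rate of IRLS when the overlap vanishes because the gate becomes decisive?

Later guarantees for EM on this model (Makkuva, Viswanath, Kannan, & Oh, 2019; Fruytier, Mokhtari, & Sanghavi, 2024) do not treat the IRLS or ECM loops. Some ingredients of an answer are known. For two symmetric experts with gaussian input and inverse temperature $\beta$, Fruytier et al. (2024) found that the information in the gate has the two scales $\beta^{-1}$ and $\beta^{-3}$. Rastegar (2026) studied the hard-routing limit of the risk through integrals over the routing boundaries. Liu, Liu, Pehlevan, and Gore (2026) and Kühn, Thelge, and Rosenow (2026) explained why the scale of softmax logits grows slowly under gradient training. These facts do not settle the question. With two experts, for example, IRLS coincides with Newton's method and is unaffected by either scale.

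In this letter we identify an obstruction that appears with three experts and survives exact inversion of every diagonal block. For any number of experts and any input dimension, we determine when it occurs, how many modes it affects, and the rate of each to leading order. We extend the lower bound to all block-diagonal preconditioners and to the nonlinear IRLS and ECM iterations. We then find the smallest subspace correction that removes it. Such corrections are classical in numerical linear algebra (Xu, 1992), and our criterion has the form of the kernel condition of Lee, Wu, Xu, and Zikatanov (2007) for nearly singular systems. Speeding up EM through a scale parameter also recalls parameter expansion (Liu, Rubin, & Wu, 1998).

Section 2 describes the algorithms and their rate. Section 3 gives the conditions and three lemmas, and section 4 proves the main theorems. Section 5 works out three examples, and section 6 concludes.

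## 2 The EM Algorithm and Its Inner Loops

Let the input $x\in\mathbb R^n$ have density $p(x)$. The output $y\in\mathbb R^m$ follows the model
$$p(y|x,\Theta)=\sum_{j=1}^K g_j(x,\theta)\,p_j(y|x),\qquad g_j(x,\theta)=\frac{\exp\theta_j(x)}{\sum_k\exp\theta_k(x)},\tag{2.1}$$
where $K\ge2$ and $p_j$ is gaussian with affine mean $f_j(x)$ and covariance $\Sigma_j>0$. The gate parameter $\theta$ lies in the space $V$ of tuples $v=(v_1,\dots,v_K)$ of affine functions with $v_K=0$. We call $K$ the *reference expert*. The expert parameters are collected in $\xi$, and $\Theta=(\theta,\xi)$.

We give $V$ the Euclidean norm of the coefficients. We write $v_{ij}=v_i-v_j$, and $v^{[i]}$ for the tuple that keeps the entry $v_i$ and sets the others to zero. A symmetric matrix $S$ is identified with the form $S(v)=v^TSv$, and inequalities between matrices are inequalities between forms.

Like Yang and Ma (2011), we work in the large-sample limit. With $E$ denoting expectation under the true parameter $\Theta^*=(\theta^*,\xi^*)$, the log-likelihood is $\ell(\Theta)=E\ln p(y|x,\Theta)$. The E-step computes $h_j=g_jp_j/\sum_kg_kp_k$. The inner loop then holds $h$ fixed and seeks to increase
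$$\ell_g(\theta)=E\sum_jh_j\ln g_j(x,\theta).$$
The negative Hessian of $\ell_g$ and its block diagonal are
$$G_\theta(v)=\sum_{i<j}E[g_ig_jv_{ij}^2],\qquad R_\theta(v)=\sum_iG_\theta(v^{[i]})=\sum_{i<j}E[g_ig_j(v_i^2+v_j^2)].\tag{2.2}$$
In particular, $0<G_\theta\le2R_\theta$.

An *IRLS step* adds $B\nabla\ell_g$ to $\theta$ with $B=\gamma R_\theta^{-1}$, and a *Newton step* does so with $B=G_\theta^{-1}$. A *CM step*, the building block of ECM, maximizes $\ell_g$ over a single entry $\theta_i$.

With one IRLS or Newton step per epoch, the algorithm takes the form (Jordan & Xu, 1995)
$$\Theta\leftarrow\Theta+P(\Theta)\nabla\ell(\Theta),\qquad P=\operatorname{diag}(B,A^{-1}).\tag{2.3}$$
For a perturbation $\eta=(\dot f_j,\dot\Sigma_j)_j$ of the experts, with $\dot\Sigma_j$ symmetric, $A$ is the form
$$A(\eta)=\sum_jE\Big[h_j\Big(\dot f_j^T\Sigma_j^{-1}\dot f_j+\tfrac12\operatorname{tr}\big[(\Sigma_j^{-1}\dot\Sigma_j)^2\big]\Big)\Big].\tag{2.4}$$

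Unless stated otherwise, all quantities are evaluated at $\Theta^*$. There $\nabla\ell=0$, and $F=-\nabla^2\ell\ge0$ is the Fisher information. Let $S_j$ be the derivative of $\ln p_j$ in the direction $\eta$. The missing information principle (Louis, 1982) gives
$$F(v,\eta)=G(v)+A(\eta)-M(v,\eta),\qquad M(v,\eta)=\sum_{i<j}E[h_ih_j(v_{ij}+S_i-S_j)^2].\tag{2.5}$$
We write $F_g(v)=F(v,0)$, so that $0\le F_g\le G$.

The Jacobian of equation 2.3 at $\Theta^*$ is $I-PF$. The eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of $PF$ are the min-max values of the ratio of the forms $F$ and $P^{-1}$. The *asymptotic convergence rate* and the *overlap* of Yang and Ma (2011) are, respectively,
$$r=\max_k|1-\lambda_k|,\qquad e=\max_iE[h_i(1-h_i)].$$
Testing the ratio on $(\theta^*,0)$ shows that, for every ME with $\theta^*\ne0$, the IRLS rate satisfies
$$r\ge1-\gamma\,\frac{G(\theta^*)}{R(\theta^*)}.\tag{2.6}$$

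## 3 Definitions and Lemmas

We fix the input density, the experts $\xi^*$, and a tuple $s\in V$, and we harden the gate by setting
$$\theta^*=\beta s,\qquad\beta\to\infty.$$
The letters $c$ and $C$ denote positive constants that do not depend on $\beta$ and may change from line to line. Inequalities are asserted for all sufficiently large $\beta$.

**Condition 1.** The density $p$ is positive and continuous on an open convex set $\Omega$, vanishes elsewhere, and satisfies $p(x)\le C\exp(-c|x|)$.

**Condition 2.** Every cell $\Omega_i=\{x\in\Omega:s_i(x)>s_k(x)\text{ for all }k\ne i\}$ is nonempty.

Under condition 2, each $s_{ij}$ with $i\ne j$ takes both signs in $\Omega$. Its zero set is therefore a hyperplane that meets $\Omega$.

**Definition 1.** *The wall between experts $i$ and $j$ is*
$$W_{ij}=\{x\in\Omega:s_i(x)=s_j(x)>s_k(x)\text{ for all }k\ne i,j\}.$$
*They are neighbors, written $i\sim j$, if the wall is nonempty. It carries the measure $d\mu_{ij}=p\,dS/|\nabla s_{ij}|$, where $dS$ is surface measure (counting measure if $n=1$).*

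**Condition 3.** If $i\sim j$, then $p_i(\cdot|x)\ne p_j(\cdot|x)$ for at least one $x\in W_{ij}$.

Since the means are affine, the two densities then differ for $\mu_{ij}$-almost every $x$.

**Definition 2.** *Let $L$ be the space of $w\in V$ with $w_i=w_j$ on $W_{ij}$ whenever $i\sim j$. Equivalently, $w_{ij}=\kappa_{ij}(w)s_{ij}$ for scalars $\kappa_{ij}(w)$ whenever $i\sim j$. For each $i\ne K$ with exactly one neighbor $j$, take the tuple with $i$th entry $s_{ij}$ and all other entries zero. Let $L_0\subseteq L$ be the span of these tuples, and put*
$$q=\dim L-\dim L_0.$$
*The partition is rigid if $K\ge3$ and $L=\mathbb Rs$.*

Thus $L$ consists of the continuous functions that are affine on each cell and vanish on $\Omega_K$. These are the liftings of the partition studied in polyhedral geometry (see Aurenhammer, 1987). The space $L$ always contains $s$, the direction that changes only the temperature.

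Equation 2.2 suggests why $L$ matters. The weights $g_ig_j$ concentrate on the walls, where $G$ sees only the jumps of $v$ and $R$ sees its values. The limiting form of $R$ will be
$$R_0(v)=\sum_{i\sim j}\int(v_i^2+v_j^2)\,d\mu_{ij},$$
where sums over $i\sim j$ run over unordered pairs. We also put $d_k=\max_is_i-s_k$ and $d_{ij}=\max(d_i,d_j)$, noting that $d_{ij}\ge|s_{ij}|$.

**Lemma 1.** *Under conditions 1 and 2:*

i. *For distinct $i,j,k$, the functions $s_{ij}$ and $s_{jk}$ are linearly independent.*

ii. *The neighbor graph is connected, and $|w_{ij}|\le C|w|d_{ij}$ on $\Omega$ for all $w\in L$ and all $i,j$.*

iii. *The kernel of $R_0$ is $L_0$. We have $q\ge1$ if and only if two experts other than $K$ are neighbors, and then $R_0(s)>0$. A rigid partition has $L_0=0$ and $q=1$.*

iv. *If $\Omega=\mathbb R^n$, $n\ge2$, and $K\ge3$, then almost every $s$ satisfying condition 2 gives a rigid partition. It remains rigid on any open convex set that meets all its walls.*

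**Proof.** (i) A linear dependence would make one of $s_i,s_j,s_k$ a convex combination of the other two, and its cell would be empty.

(ii) Fix $x\in\Omega_i$ and $k\ne i$. By part i, each set on which three given entries of $s$ agree is empty or an affine subspace of codimension two. For almost every $x'\in\Omega_k$, the segment $(x,x']$ misses these sets and lies in no hyperplane on which two entries agree. It stays in $\Omega$ by convexity, so it passes through the cells of a chain of neighbors $i=i_0\sim i_1\sim\cdots\sim i_b=k$. This proves connectedness.

Each $s_{i_{a-1}}-s_{i_a}$ is positive just before it vanishes on the segment, so it is positive at $x$. These values add up to $s_{ik}(x)=d_k(x)$. Telescoping $w_{ik}$ along the chain gives $|w_{ik}(x)|\le\max|\kappa(w)|\,d_k(x)$. The triangle inequality gives the bound for every pair of indices at $x$, and continuity extends it to all of $\Omega$.

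(iii) We have $R_0(v)=0$ exactly when each $v_i$ vanishes on all the walls of expert $i$. By part i, distinct walls of one expert span distinct hyperplanes. Hence $v_i=0$ if $i$ has two neighbors, and $v_i\in\mathbb Rs_{ij}$ if $j$ is its only neighbor. The kernel is therefore $L_0$.

If $i\sim j$ with $i,j\ne K$, then $s_i=s_{iK}$ does not vanish identically on $W_{ij}$, again by part i. So $R_0(s)>0$ and $s\in L\setminus L_0$. If instead every wall involves $K$, then $R_0$ vanishes on $L$, and $q=0$. Finally, for $K\ge3$ the tuple $s$ has at least two nonzero entries, so $\mathbb Rs$ contains no generator of $L_0$.

(iv) This is the classical argument for uniqueness of liftings. The polytopes $\operatorname{conv}\{\nabla s_j:d_j(x)=0\}$, $x\in\mathbb R^n$, form a regular subdivision of the convex hull of the gradients. For almost every $s$ it is a triangulation (De Loera, Rambau, & Santos, 2010, chap. 2) of dimension $\min(n,K-1)\ge2$, and its edges are the pairs of neighbors.

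Let $w\in L$. On a triangle $ijk$ we have
$$\kappa_{ij}s_{ij}+\kappa_{jk}s_{jk}=\kappa_{ik}(s_{ij}+s_{jk}),$$
so the three scalars agree by part i. The maximal simplices of a triangulated convex polytope are connected through common facets, and here each facet contains an edge. All the $\kappa_{ij}$ therefore agree, and $w\in\mathbb Rs$. The last assertion holds because $L$ depends on $\Omega$ only through the neighbor graph. ∎

Next we separate the perturbations that move a wall from those that only change its steepness. Let $U=L^\perp$, with orthogonal projections $Q_U$ and $Q_L$. For $v=u+w$ with $u\in U$ and $w\in L$, set $T_\beta v=u+\beta w$. Let $\sigma(t)=1/(1+\exp(-t))$, so that $\sigma'(t)=\sigma(t)\sigma(-t)$, and define
$$\begin{aligned}
\omega_{ij}(z,t)&=\sigma'(t)\int\frac{p_i(y|z)\,p_j(y|z)}{\sigma(t)p_i(y|z)+\sigma(-t)p_j(y|z)}\,dy,\\
\bar G(v)&=\sum_{i\sim j}\iint\big(u_{ij}(z)+\kappa_{ij}(w)t\big)^2\,\sigma'(t)\,dt\,d\mu_{ij}(z),\\
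\bar F(v)&=\sum_{i\sim j}\iint\big(u_{ij}(z)+\kappa_{ij}(w)t\big)^2\,\big[\sigma'(t)-\omega_{ij}(z,t)\big]\,dt\,d\mu_{ij}(z),\\
\bar e&=\max_i\sum_{j:\,j\sim i}\iint\omega_{ij}(z,t)\,dt\,d\mu_{ij}(z).
\end{aligned}$$

**Lemma 2.** *Under conditions 1 to 3, as $\beta\to\infty$:*

i. *If $\theta/\beta\to s$, then $\beta R_\theta\to R_0$.*

ii. *$\beta T_\beta GT_\beta\to\bar G$, $\ \beta T_\beta F_gT_\beta\to\bar F$, and $\beta e\to\bar e\in(0,\infty)$. Both $\bar F$ and $\bar G-\bar F$ are positive definite. Consequently,*
$$cG\le F_g\le(1-c)G,\qquad c|v|^2\le\beta G(T_\beta v)\le C|v|^2.\tag{3.1}$$

iii. *$\beta R\ge cR_0$, and $\beta R(T_\beta v)\le C|v|^2$ for $v\in U\oplus L_0$.*

**Proof.** Fix $i\ne j$, and let $H=\{s_{ij}=0\}$. For $z\in H$ and $t\in\mathbb R$, let $x=x(z,t)$ be the point on the normal to $H$ through $z$ at which $\theta_{ij}(x)=t$. If $\theta/\beta\to s$, this is an affine change of variables for large $\beta$, and
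$$x(z,t)\to z,\qquad\beta\,dx=(1+o(1))\frac{dS(z)\,dt}{|\nabla s_{ij}|},\qquad|x|\ge|z|-C.$$
For any fixed $k\ge0$, condition 1 then gives $(1+|x|)^kp(x)\le C\exp(-c|z|)$. Hence, for integrable $\varphi\ge0$,
$$E\big[(1+|x|)^k\varphi(\theta_{ij}(x))\big]\le\frac C\beta\int\varphi(t)\,dt.\tag{3.2}$$

The set $H\cap\partial\Omega$ is null in $H$, because $H$ meets the open convex set $\Omega$. Ties with a third index are null in $H$ by lemma 1(i). So almost every $z\in H$ falls into one of three cases:

- (a) $z\in W_{ij}$. Then $g_i\to\sigma(t)$, $g_j\to\sigma(-t)$, and all other $g_k\to0$ at $x(z,t)$.
- (b) $z\notin\bar\Omega$. Then $p(x)=0$ for large $\beta$.
- (c) $s_k(z)>s_i(z)$ for some $k$. Then $g_i,g_j\to0$.

(i) Since $g_ig_j\le\exp(-|t|)$ and $\int\sigma'=1$, the claim follows from equation 2.2 by dominated convergence.

(ii) Now $\theta=\beta s$. Put $D=\beta d_{ij}(x)\ge|t|$. Since $E[h_k|x]=g_k$, both $g_ig_j$ and $E[h_ih_j|x]$ are at most $\min(g_i,g_j)\le\exp(-D)$. For fixed $v$, lemma 1(ii) gives
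$$|(T_\beta v)_{ij}|\le C(1+|x|+D)\quad\text{on }\Omega.$$
The integrands of $\beta G(T_\beta v)$ and $\beta M(T_\beta v,0)$ are therefore dominated by $C\exp(-c|z|-|t|/2)$. They tend to zero in case b, and also in case c, where $D\to\infty$. In case a,
$$(T_\beta v)_{ij}(x)\to u_{ij}(z)+\kappa_{ij}(w)t,\qquad E[h_ih_j|x]=\int\frac{g_ig_jp_ip_j}{\sum_kg_kp_k}\,dy\to\omega_{ij}(z,t).$$
The last limit holds because its integrand is dominated by the integrable function $\sup_{|x'-z|\le1}p_i(y|x')$. This proves the two matrix limits. Replacing $(T_\beta v)_{ij}$ by $1$ gives the limit of $\beta e$.

The harmonic mean in the definition of $\omega_{ij}$ is at most $\sigma(t)p_j+\sigma(-t)p_i$, strictly so where $p_i\ne p_j$. By condition 3, $0<\omega_{ij}<\sigma'$ almost everywhere. Thus $0<\bar e<\infty$. If $\bar F(v)=0$ or $(\bar G-\bar F)(v)=0$, then on every wall $\kappa_{ij}(w)=0$ and $u_{ij}=0$. Connectedness gives $w=0$, and $u\in L\cap U$ gives $u=0$.

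(iii) For every $v=u+w$, equation 3.1 gives $\beta G(v)=\beta G(T_\beta(u+w/\beta))\ge c|u|^2$. If $v$ has a single nonzero entry, then also
$$R_0(v)=\sum_{i\sim j}\int v_{ij}^2\,d\mu_{ij}=\sum_{i\sim j}\int u_{ij}^2\,d\mu_{ij}\le C|u|^2.$$
Summing over the entries of a general $v$ gives $\beta R\ge cR_0$.

If $w\in L_0$, then each $w^{[i]}$ lies in $L$, so $R(\beta w)=\sum_iG(T_\beta w^{[i]})\le C|w|^2/\beta$. Part i gives $R(u)\le C|u|^2/\beta$, and the last claim follows. ∎

The final lemma separates the experts from the gate and shows that the limits persist near $\Theta^*$. For $\zeta=(v,\eta)$, put
$$\Theta(\zeta)=\Theta^*+(T_\beta v,\ \beta^{-1/2}\eta),\qquad\Lambda(\zeta)=\beta\,\ell(\Theta(\zeta)).\tag{3.3}$$
Let $\bar A$ be the form in equation 2.4 at $\xi^*$, with $h_j$ replaced by the indicator $1_{\Omega_j}$. It is positive definite because the cells are open and nonempty.

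**Lemma 3.** *Under conditions 1 to 3:*

i. *At $\Theta^*$,*
$$(1-C\beta^{-1/2})\operatorname{diag}(F_g,A)\le F\le(1+C\beta^{-1/2})\operatorname{diag}(F_g,A).$$

ii. *Evaluate $A$ and $G_\theta$ at $\Theta(\zeta)$. As $\zeta\to0$ and $\beta\to\infty$ jointly,*
$$A\to\bar A,\qquad\beta T_\beta G_\theta T_\beta\to\bar G,\qquad-\nabla^2\Lambda(\zeta)\to\operatorname{diag}(\bar F,\bar A).$$

**Proof.** Let $\Pi$ stand for any function of the form $C(1+|x|+|y|)^C$. The conditional mean $E[\Pi|x]$ is bounded by a polynomial in $|x|$, uniformly in $\beta$. Equation 3.2 therefore gives
$$E\big[\Pi\,(1+\beta|s_{ij}|)^{-2}\big]\le C/\beta\qquad(i\ne j).\tag{3.4}$$

Put $\psi_k=\theta_k+\ln p_k$ at $\Theta(\zeta)$. For $\zeta$ in a small fixed ball and $x\in\Omega_i$, lemma 1(ii) gives $\psi_k-\psi_i\le\Pi-\beta d_k/2$. Hence $h_k\le\min\{1,\exp(\Pi-\beta d_k/2)\}$. Treating the cases $\beta d_k\le4\Pi$ and $\beta d_k>4\Pi$ separately, we obtain, with a larger $\Pi$,
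$$h_k\le\Pi\,(1+\beta d_k)^{-5},\qquad h_ih_j\le\Pi\,(1+\beta d_{ij})^{-5}.\tag{3.5}$$
Equations 3.4 and 3.5 give $E[\Pi\,|h_k-1_{\Omega_k}|]\le C/\beta$, so $A\to\bar A$.

(i) The same equations give $M(0,\eta)\le CA(\eta)/\beta$ at $\Theta^*$, while $M(v,0)\le G(v)\le CF_g(v)$. By equation 2.5 and the Cauchy-Schwarz inequality,
$$|F(v,\eta)-F_g(v)-A(\eta)|\le2\sqrt{M(v,0)M(0,\eta)}+M(0,\eta)\le C\beta^{-1/2}\big(F_g(v)+A(\eta)\big).$$

(ii) At $\zeta=0$, the two remaining limits follow from part i and lemma 2(ii). Now $\Lambda$ is the difference of
$$\beta E\ln\sum_k\exp\psi_k\quad\text{and}\quad\beta E\ln\sum_k\exp\theta_k,$$
and the second function has Hessian $\beta T_\beta G_\theta T_\beta$ in $v$. It suffices to bound the third derivatives of both functions on the ball, uniformly in $\beta$.

Differentiate along a unit vector in the $\zeta$-space, and put $\bar\psi'=\sum_kh_k\psi_k'$. The third derivative of $\ln\sum_k\exp\psi_k$ is
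$$\sum_kh_k(\psi_k'-\bar\psi')^3+3\sum_{i<j}h_ih_j(\psi_i'-\psi_j')(\psi_i''-\psi_j'')+\sum_kh_k\psi_k'''.$$
By Jensen's inequality, the first sum is at most $\sum_{i,j}h_ih_j|\psi_i'-\psi_j'|^3$ in absolute value. Lemma 1(ii) and equation 3.3 give
$$|\psi_i'-\psi_j'|\le\Pi(1+\beta d_{ij}),\qquad|\psi_k''|\le\Pi,\qquad|\psi_k'''|\le\Pi\beta^{-3/2}.$$
By equation 3.5, the third derivative is bounded by $\Pi\big[\beta^{-3/2}+\sum_{i<j}(1+\beta|s_{ij}|)^{-2}\big]$. Its expectation is $O(1/\beta)$ by equation 3.4, as required. The same argument with $\psi_k=\theta_k$, and $g_k$ in place of $h_k$, handles the second function. ∎

## 4 Main Theorems

Conditions 1 to 3 are assumed throughout this section. By lemma 3(i) and the min-max principle, for every $B>0$,
$$\text{the ordered eigenvalues of }PF\text{ are }1+o(1)\text{ times those of }\operatorname{diag}(BF_g,I).\tag{4.1}$$
For the Newton step, lemma 2(ii) then gives
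$$r\to1-\min_{v\ne0}\frac{\bar F(v)}{\bar G(v)}<1.\tag{4.2}$$

To describe the IRLS rate, note that $\bar F^{-1}Q_LR_0Q_L$ has rank $q$ by lemma 1(iii). Let $0<\nu_1\le\cdots\le\nu_q$ be the reciprocals of its nonzero eigenvalues. In particular, if $q\ge1$,
$$\nu_1=\min\{\bar F(u+w):u\in U,\ w\in L,\ R_0(w)=1\}.$$

**Theorem 1.** *For the EM algorithm with the IRLS step and a fixed learning rate $0<\gamma\le1$,*
$$\lambda_k=(\gamma\nu_k+o(1))\,\beta^{-2}\qquad(k=1,\dots,q),$$
*and all other eigenvalues of $PF$ lie in $[c,2-c]$. Hence, if two experts other than the reference expert are neighbors,*
$$r=1-\Big(\frac{\gamma\nu_1}{\bar e^{\,2}}+o(1)\Big)e^2.\tag{4.3}$$
*If no two such experts are neighbors, then $\limsup r<1$.*

**Proof.** By equation 4.1, it is enough to study $\gamma R^{-1}F_g$. The matrix $\beta^{-2}F_g^{-1}R$ is similar to
$$(\beta T_\beta F_gT_\beta)^{-1}\,(T_\beta/\beta)\,(\beta R)\,(T_\beta/\beta).$$
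Since $T_\beta/\beta\to Q_L$, lemma 2 shows that this product tends to $\bar F^{-1}Q_LR_0Q_L$. Its $q$ largest eigenvalues therefore tend to $1/\nu_1,\dots,1/\nu_q$, which proves the first assertion.

The subspace $T_\beta(U\oplus L_0)$ has codimension $q$. On it, $R\le CF_g$ by lemma 2(iii) and equation 3.1. By the min-max principle, all but $q$ eigenvalues of $\gamma R^{-1}F_g$ are at least $c$. At the other end, $F_g\le(1-c)G\le2(1-c)R$, so the eigenvalues are bounded away from $2$.

If $q\ge1$, it follows that $r=1-\lambda_1$ for large $\beta$, and $\beta e\to\bar e$ gives equation 4.3. If $q=0$, then $r\le1-c$. Lemma 1(iii) identifies the two cases. ∎

**Remark 1.** If $F_g(v)\le C\beta^{-2}R(v)$, then lemma 2 gives $|Q_Uv|\le C|v|/\beta$. The slow directions thus approach $L$: they change the steepness of the walls and leave their positions fixed. Also, when $q\ge1$, the term $\|I-\gamma R^{-1}G\|$ of Yang and Ma (2011) is at least $1-\gamma G(s)/R(s)=1-O(e^2)$. This does not contradict their theorem, whose hypotheses exclude hardening gates.

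One might hope to avoid the slowdown with a separate learning rate or a better matrix for each expert. The next theorem rules this out.

**Theorem 2.** *Suppose that $q\ge1$. Let $B$ in equation 2.3 be any positive definite block-diagonal matrix, with one block for each of $\theta_1,\dots,\theta_{K-1}$. It may depend on $\Theta^*$ in any way. Then $r\ge1-Ce^2$, where $C$ does not depend on $B$.*

**Proof.** We may assume that $r\le1$. Then $F\le2P^{-1}$, and hence $F_g\le2B^{-1}$. Since $B$ is block diagonal,
$$B^{-1}(s)=\sum_iB^{-1}(s^{[i]})\ge\frac12\sum_iF_g(s^{[i]})\ge cR(s)\ge\frac c\beta,$$
by equation 3.1 and lemmas 1(iii) and 2(iii). On the other hand, $s\in L$ gives $F_g(s)\le\beta^{-2}G(T_\beta s)\le C\beta^{-3}$. Therefore $\lambda_1\le F_g(s)/B^{-1}(s)\le C\beta^{-2}\le Ce^2$. ∎

We now leave the linearization and allow any number of inner iterations, including those of ECM. The hypothesis $L_0=0$ below says that every nonreference expert has at least two neighbors. It holds for every rigid partition.

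**Theorem 3.** *Suppose that $L_0=0$. Fix $0<\gamma<1$ and $b>0$ with $b\ne1$. Start at $\Theta^{(0)}=(b\theta^*,\xi^*)$ with an E-step, and continue with any sequence of the following operations:*

- *E-steps;*
- *expert updates that do not decrease $E\sum_jh_j\ln p_j$;*
- *gate steps, each a CM step or an IRLS step with learning rate at most $\gamma$.*

*Then the gate $\theta^{(k)}$ after $k$ gate steps satisfies*
$$|\theta^{(k)}-\theta^{(0)}|\le C\sqrt k\qquad\text{for }k\le c\beta^2.$$
*In particular, at least $c\,e^{-2}$ gate steps are needed to halve the error $|\theta-\theta^*|$.*

**Proof.** We use the function $\Phi(h,\Theta)=E\sum_jh_j\ln(g_jp_j/h_j)$ of Neal and Hinton (1998). By Jensen's inequality, $\Phi(h,\Theta)\le\ell(\Theta)\le\ell(\Theta^*)$, and the first inequality is an equality after an E-step. E-steps and expert updates do not decrease $\Phi$. A change of the gate changes $\Phi$ and $\ell_g$ by the same amount.

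First, little increase is available. The log-sum inequality and Taylor's formula give
$$\ell(\Theta^*)-\ell(\Theta^{(0)})\le E\sum_jg_j(x,\theta^*)\ln\frac{g_j(x,\theta^*)}{g_j(x,b\theta^*)}=\int_1^b(b-\tau)\,G_{\tau\theta^*}(\theta^*)\,d\tau\le\frac C\beta.\tag{4.4}$$
The last step applies equation 3.1 with $v=s$ and with $\tau\beta$ in place of $\beta$.

Next, every gate step uses up some of this increase. Choose $\varepsilon>0$ with $(1-\varepsilon)/\gamma>1+\varepsilon$. The form $R_0$ is positive definite because $L_0=0$. By lemma 2(i), with $b\beta$ in place of $\beta$, there is $\delta>0$ such that
$$(1-\varepsilon)R_0\le b\beta R_\theta\le(1+\varepsilon)R_0\qquad\text{whenever }|\theta-\theta^{(0)}|\le2\delta\beta.$$

Consider a nonzero gate step $v$ from a point with $|\theta-\theta^{(0)}|\le\delta\beta$, and suppose that $\Phi$ has not decreased so far. Put $\varphi(t)=\ell_g(\theta+tv)$ and $\tau=\min(1,\delta\beta/|v|)$. The displayed bounds hold at $\theta+tv$ for $0\le t\le\tau$.

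For an IRLS step, $\varphi'(0)\ge R_\theta(v)/\gamma$ and $\varphi''(t)\ge-2R_{\theta+tv}(v)$. Since $\tau\ge\tau^2$,
$$\varphi(\tau)-\varphi(0)\ge\Big(\frac{1-\varepsilon}\gamma-1-\varepsilon\Big)\frac{\tau^2R_0(v)}{b\beta}.$$
For a CM step, $\varphi$ is concave and maximal at $t=1$, so $\varphi'(\tau)\ge0$. Also $\varphi''(t)=-R_{\theta+tv}(v)$, because $v$ has a single nonzero entry. Hence
$$\varphi(\tau)-\varphi(0)\ge\frac{1-\varepsilon}2\,\frac{\tau^2R_0(v)}{b\beta}.$$

In both cases the gain is at least $c\tau^2|v|^2/\beta$. Since $\Phi\le\ell(\Theta^*)$ everywhere, equation 4.4 bounds the gain by $C/\beta$. Thus $\tau|v|\le C$, which forces $\tau=1$ for large $\beta$. The full step therefore increases $\Phi$ by at least $c|v|^2/\beta$.

As long as the steps start within $\delta\beta$ of $\theta^{(0)}$, equation 4.4 shows that their squared lengths add up to at most a constant $C_1$. The Cauchy-Schwarz inequality and induction give $|\theta^{(k)}-\theta^{(0)}|\le\sqrt{C_1k}$ for $k\le\delta^2\beta^2/C_1$. Halving the error requires a displacement of at least $|1-b|\,|s|\,\beta/2$, and hence $k\ge c\beta^2\ge c\,e^{-2}$. ∎

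Finally, we determine how much of the discarded Hessian must be restored. For a fixed subspace $Z\subseteq V$, with a basis matrix also denoted by $Z$, add a Newton step within $Z$ to the IRLS step:
$$B=\gamma\big[R_\theta^{-1}+Z(Z^TG_\theta Z)^{-1}Z^T\big].\tag{4.5}$$
A version that needs no knowledge of the partition uses the line through the current $\theta$:
$$\theta\leftarrow\theta+\gamma R_\theta^{-1}\nabla\ell_g+\gamma\,\frac{E\sum_j(h_j-g_j)\theta_j(x)}{E\big[\sum_jg_j\theta_j(x)^2-\big(\sum_jg_j\theta_j(x)\big)^2\big]}\;\theta.\tag{4.6}$$
We call this the *temperature-corrected step*. It has $B=\gamma[R_\theta^{-1}+\theta\theta^T/G_\theta(\theta)]$. On a sample of size $N$, the two extra averages cost $O(NK)$ operations.

**Theorem 4.** *Fix $0<\gamma\le2/3$.*

i. *For equation 4.5, $\limsup r<1$ if $L\subseteq Z+L_0$, and $r\ge1-Ce^2$ otherwise. The least dimension of a subspace that removes the slowdown is therefore exactly $q$.*

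ii. *Suppose that the partition is rigid. There are $\rho<1$ and $\delta>0$, independent of $\beta$, such that the EM algorithm with the temperature-corrected step satisfies $|\zeta^{(k)}|\le C\rho^k|\zeta^{(0)}|$ whenever $|\zeta^{(0)}|\le\delta$, in the coordinates of equation 3.3.*

**Proof.** (i) We have $R^{-1}\le2G^{-1}$ and $Z(Z^TGZ)^{-1}Z^T\le G^{-1}$, so $B\le2G^{-1}$. By equation 3.1, the eigenvalues of $BF_g$ are at most $2(1-c)$. For the smallest eigenvalue we use the Woodbury identity in the form
$$\gamma B^{-1}(v)=\min_{z\in Z}\{R(v-z)+G(z)\}.$$

Suppose that $L\subseteq Z+L_0$. Each $w\in L$ can be written as $z+w_0$ with $z\in Z$, $w_0\in L_0$, and $|z|+|w_0|\le C|w|$. Then $z=w-w_0\in L$. For $v=u+w$, lemma 2 gives
$$\gamma B^{-1}(T_\beta v)\le R\big(T_\beta(u+w_0)\big)+G(T_\beta z)\le C|v|^2/\beta\le CF_g(T_\beta v).$$
So the eigenvalues of $BF_g$ are at least $c$, and equation 4.1 gives $\limsup r<1$.

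Otherwise, fix $w\in L\setminus(Z+L_0)$. Since $\ker R_0=L_0$, lemma 2(iii) gives
$$\gamma B^{-1}(w)\ge\frac c\beta\min_{z\in Z}R_0(w-z)\ge\frac c\beta.$$
But $F_g(w)\le C\beta^{-3}$, so $\lambda_1\le Ce^2$.

(ii) In the coordinates $\zeta=(v,\eta)$, equation 2.3 reads $\zeta\leftarrow\zeta+\tilde P(\zeta)\nabla\Lambda(\zeta)$. The expert block of $\tilde P$ is $A^{-1}$. Since $\theta=T_\beta(s+v)$, the gate block is
$$\beta^{-1}T_\beta^{-1}BT_\beta^{-1}=\gamma\Big[T_\beta^{-1}(\beta R_\theta)^{-1}T_\beta^{-1}+\frac{(s+v)(s+v)^T}{\beta G_\theta(T_\beta(s+v))}\Big].$$

Let $\zeta\to0$ and $\beta\to\infty$ jointly. Then $\theta/\beta\to s$ and $T_\beta^{-1}\to Q_U$, and rigidity makes $R_0$ invertible. Lemmas 2(i) and 3(ii) give
$$\tilde P(\zeta)\to\bar P=\operatorname{diag}\Big(\gamma\Big[Q_UR_0^{-1}Q_U+\frac{ss^T}{\bar G(s)}\Big],\ \bar A^{-1}\Big).$$
Because $\nabla\Lambda(0)=0$, lemma 3(ii) also gives $\nabla\Lambda(\zeta)=-[\operatorname{diag}(\bar F,\bar A)+o(1)]\zeta$. The iteration is therefore
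$$\zeta\leftarrow(\bar J+o(1))\zeta,\qquad\bar J=I-\bar P\operatorname{diag}(\bar F,\bar A).$$

Its Jacobian at $\zeta=0$ tends to $\bar J$ and is similar to the Jacobian in part i with $Z=\mathbb Rs=L$. Thus $\bar J$ has spectral radius less than one, and it is a strict contraction in some norm. For all large $\beta$, the iteration shrinks that norm by a fixed factor $\rho<1$ on a fixed ball around zero. Equivalence of norms completes the proof. ∎

**Corollary 1.** *Let the partition be rigid, fix $0<\gamma\le2/3$, and start at $(b\theta^*,\xi^*)$ with $b\ne1$ fixed and sufficiently close to $1$. To halve the error in the gate, the IRLS and ECM loops need at least $c\,e^{-2}$ gate steps. The temperature-corrected algorithm needs a number of steps that stays bounded as $e\to0$.*

**Proof.** The lower bound is theorem 3. For the upper bound, $\zeta^{(0)}=((b-1)s,0)$ and $|\theta^{(0)}-\theta^*|=\beta|\zeta^{(0)}|$. Theorem 4(ii) gives $|\theta^{(k)}-\theta^*|\le\beta|\zeta^{(k)}|\le C\rho^k|\theta^{(0)}-\theta^*|$. ∎

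## 5 Worked Examples

**Three sectors in the plane.** Let $x$ be standard gaussian in $\mathbb R^2$, and let $a_1,a_2,a_3$ be the vertices of an equilateral triangle with unit sides. Take $s_j(x)=(a_j-a_3)^Tx$. Give expert $j$ the constant mean $\Delta a_j$, with $\Delta>0$, and identity covariance.

The walls are three rays, and the partition is rigid by the triangle argument in lemma 1(iv). Each $\mu_{ij}$ is a standard half-normal law multiplied by the same constant $\mu$. The kernels $\omega_{ij}(z,t)$ all equal one even function $\omega(t)$. Put $m_k=\int t^k\omega(t)\,dt$. Since $\int t^2\sigma'(t)\,dt=\pi^2/3$,
$$\bar F(u+\kappa s)=(1-m_0)\sum_{i\sim j}\int u_{ij}^2\,d\mu_{ij}+3\mu\Big(\frac{\pi^2}3-m_2\Big)\kappa^2.$$
Only $W_{12}$ contributes to $R_0(s)$. On it $s_1=s_2=\sqrt3\,|x|/2$, so $R_0(s)=3\mu/2$. Theorem 1 and equation 4.2 give
$$r_{\rm IRLS}=1-\frac{2\gamma(\pi^2/3-m_2)+o(1)}{\beta^2},\qquad r_{\rm Newton}\to\max\Big(m_0,\frac{3m_2}{\pi^2}\Big).$$
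By dominated convergence, $m_0$ and $m_2$ tend to zero as $\Delta\to\infty$. On one and the same model, the Newton rate can therefore be arbitrarily close to zero while the IRLS rate is arbitrarily close to one.

**Experts on a line.** For $n=1$ the neighbor graph is a path, and $\dim L=K-1$. Hence $q=K-2$ if the reference expert is at an end of the path, and $q=K-3$ otherwise. With three experts, the IRLS rate stays bounded away from one if the middle expert is the reference, and it obeys equation 4.3 if an outer expert is. The two cases differ only in the labels. With four or more experts, no labeling avoids the slowdown.

**The three-cluster design of Yang and Ma (2011).** After rescaling, the inputs in their second experiment come from an equal mixture of gaussian densities $\phi_1,\phi_2,\phi_3$ with identity covariance and centers $a_1=(-\Delta,0)$, $a_2=(0,\Delta)$, $a_3=(\Delta,0)$. Let the true gate be the posterior probability of the cluster, so that $\theta_j^*(x)=(a_j-a_3)^Tx$. The input law now changes with $\Delta$, so section 4 does not apply, but equation 2.6 does.

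We have
$$g_ig_jp=\frac{\phi_i\phi_j}{3\sum_k\phi_k}\le\sqrt{\phi_i\phi_j}\,\exp(-|\theta_{ij}^*|/2).$$
The function $\sqrt{\phi_i\phi_j}$ is $\exp(-|a_i-a_j|^2/8)$ times a unit gaussian density centered at the midpoint of $a_i$ and $a_j$. Under that density, $\theta^*_{ij}$ is gaussian with standard deviation $|a_i-a_j|$. Hence $G(\theta^*)\le C\Delta^{-1}\exp(-\Delta^2/4)$.

For large $\Delta$, consider the points within unit distance of $(a_1+a_2)/2$ at which $|\theta_{12}^*|\le1$. They have area at least $c/\Delta$. On them, $\theta_1^*=\Delta^2+O(\Delta)$ and $g_1g_2p\ge c\exp(-\Delta^2/4)$. Hence $R(\theta^*)\ge c\Delta^3\exp(-\Delta^2/4)$, and
$$r_{\rm IRLS}\ge1-C\Delta^{-4},$$
whatever the experts are. This agrees with their observation that IRLS loses to Newton once the clusters are well separated.

## 6 Conclusion

When the overlap of an ME vanishes because its gate hardens, the EM algorithm with the IRLS step has rate $1-(c+o(1))e^2$, unless every wall borders the reference expert. The cause is geometric: changing the steepness of the walls without moving them requires several experts to change their logits together. The number of such directions is $q$, and a Newton correction on a fixed subspace removes the slowdown only if the subspace has at least this dimension. For a rigid partition, a scalar correction of the temperature is enough.

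These results concern the large-sample limit with a fixed partition of a convex input domain, and their constants depend on that partition. The lower bounds do not cover momentum or successive over-relaxation.
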